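# On the stability and testability of no treatment–frailty interaction in current-treatment hazard models

Claude

*Autonomous unpublished manuscript*

## Abstract

Hazard models that use only current treatment assume a Markov property. Knudsen et al. (2025) argued that this property can hold both conditionally on an unmeasured frailty and marginally only if treatment and frailty do not interact on the additive hazard scale. We study how far that conclusion can be strengthened for a binary, unconfounded treatment that can be both started and stopped, with hazards dominated by an integrable function of frailty.

First, under the conditional Markov property, one observable contrast between new and continuing users equals an entropy-type measure of the unobserved interaction. Second, without any Markov assumption, the conditional and marginal departures from the Markov property must add up to at least an explicit multiple of the squared frailty imbalance among survivors. For histories with a bounded number of switches, the constant is best possible near every Cox model with a continuous, positive baseline hazard. Third, for bounded, conditionally Markov hazards, we find the minimax rate for detecting interaction over all designs, including adaptive ones. With $n$ subjects and $m$ expected switches in total, the smallest detectable standard deviation of the individual log survival ratio has order $\max(n^{-1/4},m^{-1/6})$. If treatment cannot be stopped, the exact Markov property is compatible with interaction, and no design detects all interactions.

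## 1 Introduction

Cox models with a time-varying treatment, including marginal structural Cox models (Hernán et al., 2000), usually let the hazard depend on current treatment alone. Unmeasured frailty makes this hard to justify. Past treatment affects who survives, so survivors with different histories may have different frailty distributions. The same selection complicates the interpretation of hazard ratios in randomized trials (Hernán, 2010; Aalen et al., 2015; Martinussen et al., 2020).

Sjölander (2020) showed in discrete time that such selection generally destroys a Markov property that holds given frailty. In continuous time, Theorem 1 of Knudsen et al. (2025) states that a conditionally Markov hazard is marginally Markov exactly when frailty is balanced among survivors, and exactly when treatment and frailty act additively. They regard this no-interaction condition as beyond empirical verification.

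An equivalence between exact properties leaves two questions open. No analyst expects the Markov property to be exactly true, so how much imbalance can hide behind a small violation? And if the conditional Markov property is accepted on mechanistic grounds, how much data does it take to detect interaction?

We answer both questions for a binary treatment that can be switched in either direction. The starting point is an identity, valid under the conditional Markov property, that expresses a measure of interaction through the hazards just after a first switch (Theorem 1). Its proof yields a lower bound on the failure of the two Markov properties. We construct models that attain this bound asymptotically for any fixed number of switches (Theorem 2). Unlimited switching changes the constant. For conditionally Markov models we find it within a factor of two, and exactly when the marginal hazard ratio is one or follow-up is short (Theorem 3). For bounded, conditionally Markov hazards, we then show that detecting interaction of size $\sigma$ takes of the order of $\sigma^{-4}$ subjects and $\sigma^{-6}$ switches (Theorem 4). The proofs do not use the theorem of Knudsen et al., which fails for irreversible treatments as stated (Section 5).

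Several other works are related. For a baseline treatment, Post et al. (2022) describe the selection caused by heterogeneous additive effects, and Liu (2026) studies what survival data identify about individual hazards. Abbring and van den Berg (2003) use treatment timing for identification under mixed proportional hazards. In vaccine research, deferred vaccination (Follmann et al., 2021) and partial identification (Janvin and Stensrud, 2024) are used to study waning. Titman and Putter (2022) give tests of the marginal Markov property. We know of no earlier bound on frailty imbalance in terms of departures from the Markov property, and of no earlier minimax rate for this testing problem.

Section 2 sets up notation. Section 3 gives the identity and the sharp bounds, Section 4 treats testing, and Section 5 treats irreversible treatment. Section 6 discusses the results, and the proofs of the theorems are in the Appendix.

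## 2 Notation and preliminaries

### 2.1 Hazards under treatment regimes

Fix a horizon $\tau<\infty$. A *regime* $\bar a$ is a right-continuous function $a:[0,\tau]\to\{0,1\}$ with finitely many jumps, called *switches*. Its history before $t$ is $\bar a(t)$. The frailty $Z$ is an arbitrary random element, and may be the whole path of a process unaffected by treatment.

A *model* consists of a distribution for $Z$ and a measurable hazard $\lambda(t\mid\bar a(t),z)\ge0$ for the potential outcome $T^{\bar a}$ given $Z=z$. The following is assumed throughout.

**Assumption 1.** There is a finite function $B$ with $E\,B(Z)<\infty$ such that $\lambda(t\mid\bar a(t),z)\le B(z)$ for all $t$, $\bar a$ and $z$.

Put $w(t,\bar a,z)=\exp\{-\int_0^t\lambda(s\mid\bar a(s),z)\,ds\}$. The marginal hazard is

$$
\lambda(t\mid\bar a(t))=\frac{E[\lambda(t\mid\bar a(t),Z)\,w(t,\bar a,Z)]}{E[w(t,\bar a,Z)]}.\tag{1}
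$$

We assume no confounding, meaning that neither the initial treatment nor the switching mechanism depends on $Z$ given the observed past. Then (1) is also the observed hazard given the treatment history (Knudsen et al., 2025, Lemma 1).

For the never-treat and always-treat regimes $\bar0$ and $\bar1$, indexed by $a=0,1$, write $h_a(t,z)$ and $w_a(t,z)$ for the conditional hazard and survival function. Write $g_a(t)$ and $S_a(t)$ for their marginal versions. Among survivors, $Z$ has density $q_a=w_a/S_a$ with respect to its baseline distribution, so $g_a=E[q_ah_a]$. We often suppress the arguments $(t,Z)$.

A model is *conditionally Markov* if $\lambda(t\mid\bar a(t),z)=h_{a(t-)}(t,z)$. Such a model has *no interaction* if $X=h_1-h_0$ is almost surely constant in $Z$ for almost every $t$.

### 2.2 Imbalance, interaction and memory

We measure frailty imbalance by the total variation distance and the Kullback–Leibler divergence,

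$$
\Delta(t)=\tfrac12E|q_0-q_1|,\qquad D(t)=E[q_0\log(q_0/q_1)].
$$

Thus $\Delta(t)$ is the largest difference between the two groups of survivors in the prevalence of any characteristic determined by $Z$. Pinsker's inequality gives $2\Delta^2\le D$.

The individual survival ratio relative to the population survival ratio is

$$
L(t,z)=\frac{w_1(t,z)/w_0(t,z)}{S_1(t)/S_0(t)}=\frac{q_1(t,z)}{q_0(t,z)}.
$$

We measure interaction by

$$
\sigma=\sup_{t\le\tau}\operatorname{sd}\{\log L(t,Z)\}=\sup_{t\le\tau}\operatorname{sd}\Big\{\int_0^tX(s,Z)\,ds\Big\}.
$$

A conditionally Markov model has $\sigma=0$ exactly when it has no interaction.

For $k\in\{1,2,\dots,\infty\}$, define the *marginal memory* and the *conditional memory* by

$$
\varepsilon_k=\sup|\lambda(t\mid\bar a(t))-\lambda(t\mid\bar a'(t))|,\qquad
\zeta_k=\sup|\lambda(t\mid\bar a(t),z)-\lambda(t\mid\bar a'(t),z)|.
$$

The suprema run over $t\in(0,\tau]$, over $z$, and over pairs of regimes that have at most $k$ switches and satisfy $a(t-)=a'(t-)$. The marginal and conditional Markov properties say that $\varepsilon_\infty=0$ and $\zeta_\infty=0$, respectively.

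## 3 Approximate conditional and marginal Markov properties

Consider first a conditionally Markov model. Subjects who have just started treatment for the first time have the frailty distribution of the never treated and the conditional hazard of the treated. Comparing them with the always treated therefore isolates a selection effect. The same holds, with the roles reversed, for subjects who have just stopped.

Let $\lambda_{\rm start}(t)$ be the limit, as $u\uparrow t$, of the marginal hazard at $t$ under the regime with a single switch from 0 to 1 at $u$. Define $\lambda_{\rm stop}(t)$ likewise for a single switch from 1 to 0. Put

$$
J(t)=\int_0^tS_0(s)\big[\{\lambda_{\rm start}(s)-g_1(s)\}+\{\lambda_{\rm stop}(s)-g_0(s)\}\big]\,ds .
$$

The observed distribution determines $J$ if both initial treatments occur and the switching intensities in both directions are positive.

**Theorem 1.** *Let $\ell(x)=x-1-\log x$. In every conditionally Markov model,*

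$$
J(t)=E\,\ell\big(L(T^{\bar0}\wedge t,Z)\big)\ \ge\ S_0(t)D(t),\qquad t\le\tau .\tag{2}
$$

*If also $h_0>0$, then $J(\tau)=0$ if and only if there is no interaction.*

**Remark 1.** When $h_0>0$, every interaction makes the single number $J(\tau)$ positive, whatever its form. A negative value refutes the conditional Markov property. The marginal Markov property gives $J\equiv0$ and hence $L\equiv1$. This proves the conclusion of Knudsen et al. for two-way binary treatment, using only histories with at most one switch.

**Remark 2.** Suppose $S_1(t)>S_0(t)$. Subjects who do not benefit from treatment have $L\le S_0/S_1<1$, and $\ell$ decreases on $(0,1)$. Hence (2) gives the observable bound

$$
P\{w_1(t,Z)\le w_0(t,Z)\mid T^{\bar0}>t\}\le\frac{J(t)}{S_0(t)\,\ell\{S_0(t)/S_1(t)\}} .
$$

We now drop the conditional Markov property. Define

$$
v(t)=\min_{a\in\{0,1\}}\frac1{S_a(t)}\int_0^tS_a(s)\,ds .
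$$

**Theorem 2.**

1. *In every model and for every $t\in(0,\tau]$,*
$$
\varepsilon_1+\zeta_1\ \ge\ \Delta(t)^2/v(t).\tag{3}
$$
2. *Fix a continuous $\lambda_0>0$ on $[0,\tau]$, a real $\beta$, a finite $k$ and $\rho\in[0,1]$. There is a sequence of models with finitely valued frailty, $g_a=\lambda_0e^{\beta a}$ and $0<\Delta(\tau)\to0$, along which*
$$
\varepsilon_k\le(1-\rho+o(1))\frac{\Delta(\tau)^2}{v(\tau)},\qquad
\zeta_k\le(\rho+o(1))\frac{\Delta(\tau)^2}{v(\tau)} .
$$
*For $\rho=0$ the models are conditionally Markov.*

Thus neither the exponent nor the constant in (3) can be improved, however the memory is divided between the two levels. Replacing one switch by any fixed number of switches does not help. Memory of size $\varepsilon$ can conceal an imbalance of order $\sqrt\varepsilon$.

Unlimited switching is different, because rapid alternation imitates an intermediate dose. For $r\ge0$ let

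$$
\Psi(r)=\min_{1/2\le\theta\le1}\Big\{\frac1\theta+(2\theta-1)r\Big\}
=\begin{cases}1+r,&r\le1/2,\\ 2\sqrt{2r}-r,&1/2\le r\le2,\\ 2,&r\ge2.\end{cases}
$$

With $g=\min(g_0,g_1)$, let $v_\infty$ solve $v_\infty'=\Psi(gv_\infty)$, $v_\infty(0)=0$. The solution is unique because $\Psi$ is Lipschitz, and it satisfies $t\le v_\infty(t)\le2t$.

**Theorem 3.**

1. *Every conditionally Markov model satisfies $\varepsilon_\infty\ge\Delta(t)^2/(2t)$ for $t\in(0,\tau]$. If $g_0=g_1$, it satisfies $\varepsilon_\infty\ge\Delta(t)^2/v_\infty(t)$.*
2. *For $\lambda_0$ and $\beta$ as in Theorem 2, there is a sequence of conditionally Markov models with $g_a=\lambda_0e^{\beta a}$ and $0<\Delta(\tau)\to0$, along which $\varepsilon_\infty\le(1+o(1))\Delta(\tau)^2/v_\infty(\tau)$.*

**Remark 3.** For these Cox models, Theorem 3 determines the best constant within a factor of two, and exactly when $\beta=0$. Moreover $v'=1+gv$, so $v_\infty=v$ if $gv\le1/2$ on $[0,\tau]$. In that case (3) is sharp under unlimited switching for every $\beta$. For a constant baseline hazard, the condition says that at least two thirds of the better arm survive to $\tau$.

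## 4 The cost of testing for interaction

Theorem 1 uses hazards immediately after a switch, where little follow-up time is available. We now show that no choice of design or test avoids this difficulty.

Let $\mathcal H_M$ be the class of conditionally Markov models with $0\le h_a\le M$. An *$(n,m)$-design* enrols $n$ subjects with independent frailties at prespecified times and follows each until death or for time $\tau$. Treatment may be any predictable function of the accumulated data on all subjects and of an independent randomization device. The expected total number of switches must be at most $m$ under every model in $\mathcal H_M$.

Let $R_{n,m}(s)$ be the infimum, over all such designs and all tests, of

$$
\sup_{\mathcal H_M:\ \sigma=0}P(\text{reject})+\sup_{\mathcal H_M:\ \sigma\ge s}P(\text{do not reject}),
$$

where an empty supremum is zero.

**Theorem 4.** *For every $\alpha\in(0,1)$ there are constants $c,C>0$, depending only on $\alpha$ and $M\tau$, such that for all $n,m\ge1$, with $s_{n,m}=\max(n^{-1/4},m^{-1/6})$,*

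$$
R_{n,m}(c\,s_{n,m})\ge1-\alpha,\qquad R_{n,m}(C\,s_{n,m})\le\alpha .
$$

*The upper bound is attained by a non-adaptive design.*

With a fixed average number of switches per subject the rate is $n^{-1/6}$, so halving the detectable interaction takes 64 times as many subjects. Further switches improve the rate until there are of the order of $\sqrt n$ per subject.

The lower bound is explicit. Take a null model with constant hazard and cumulative hazard $1/2$ over follow-up. Appendix C.1 gives an alternative with $\sigma=0.2$ against which any level 0.05 test with power 0.8 needs more than 3,300 subjects and more than 83,000 expected switches.

## 5 Consequences of never observing a discontinuation

Both directions of switching are needed for these results. Let $Z$ be positive, bounded and non-degenerate, and set

$$
h_0(t,z)=z,\qquad h_1(t,z)=e^\beta g_0(t),\qquad g_0(t)=\frac{E[Ze^{-tZ}]}{E[e^{-tZ}]} .
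$$

Suppose treatment can be started but not stopped. An untreated subject has then always been untreated and has marginal hazard $g_0(t)$. A treated subject has hazard $e^\beta g_0(t)$ whatever the frailty. Under every such design, the data therefore have exactly the distribution of a current-treatment Cox model without frailty. Yet $\sigma=\tau\operatorname{sd}(Z)>0$. Also $\Delta(t)>0$ for $t>0$, since $q_1=1$ and $q_0=e^{-tZ}/S_0$. So Theorems 2–4 have no analogue restricted to these regimes.

The assumptions of Knudsen et al. allow absorbing treatment states and cover this example, with $Z$ uniform on $[1,2]$ and a constant initiation intensity. Their implications from the marginal Markov property to balance and to additivity therefore fail as stated. Their proof varies the conditional hazard at time $t$ over all non-negative functions of $z$, although the marginal Markov property is assumed only for the given hazard. Their converse implications are unaffected.

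## 6 Discussion

For a binary treatment that can be started and stopped, the link between the Markov property and frailty balance is stable, with an unavoidable square-root loss. A current-treatment model that fits well therefore gives only modest assurance that the survivors in the two arms are comparable.

Given the conditional Markov property, no interaction is a testable hypothesis. The test does not verify the conditional Markov property itself, since a carry-over effect can offset selection. Inequality (3) shows how a prior bound on carry-over enters.

Two limitations remain. We have not found the exact constant for unlimited switching when $\beta\ne0$ and follow-up is long. Also, the least favourable models for Theorem 4 have individual effects that fluctuate rapidly in time, so smoothness assumptions may allow faster rates.

## Appendix A Results on frailty among survivors

By Assumption 1, $S_a$ is absolutely continuous and bounded away from zero, and $q_a$ and $g_a$ are bounded. For each $z$ and almost every $t$,

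$$
\partial_tq_a=-(h_a-g_a)q_a,\qquad q_a(0,z)=1.\tag{4}
$$

This is a replicator equation. Differentiating relative entropy along such equations is a classical device (Hofbauer and Sigmund, 1998).

### A.1 Proof of Theorem 1

**Lemma 1.** *In any model, conditionally Markov or not, put $\delta(t)=E[(q_0-q_1)X]$. Then*

$$
\int_0^tS_0(s)\delta(s)\,ds=E\,\ell\big(L(T^{\bar0}\wedge t,Z)\big)\ge S_0(t)D(t).
$$

*Proof.* Let $d=g_1-g_0$. By (4), $\partial_t\log L=-(X-d)$, so $\partial_t\ell(L)=(1-L)(X-d)$. Since $\ell(L(0,z))=0$,

$$
\ell\big(L(T^{\bar0}\wedge t,Z)\big)=\int_0^t1\{T^{\bar0}\ge s\}(1-L)(X-d)\,ds .
$$

Taking expectations given $Z$ replaces the indicator by $w_0$, and $w_0(1-L)=S_0(q_0-q_1)$. The resulting integrand is bounded in absolute value by a constant times $1+B(Z)$, so Fubini's theorem applies. The term containing $d$ vanishes because $E(q_0-q_1)=0$. This proves the identity.

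Finally, $\ell\ge0$, and the event $\{T^{\bar0}>t\}$ contributes $S_0E[q_0\ell(L)]=S_0D$ to the expectation. ∎

Let $\bar a_u$ switch once, from 0 to 1, at $u<t$. Then $|\log w(t,\bar a_u,z)-\log w_0(t,z)|\le(t-u)B(z)$. By dominated convergence,

$$
\lim_{u\uparrow t}\frac{E[h_1\,w(t,\bar a_u,Z)]}{E[w(t,\bar a_u,Z)]}=E[q_0h_1].\tag{5}
$$

In a conditionally Markov model this says that $\lambda_{\rm start}=E[q_0h_1]$. Symmetrically, $\lambda_{\rm stop}=E[q_1h_0]$. Since

$$
\delta=\{E[q_0h_1]-g_1\}+\{E[q_1h_0]-g_0\},\tag{6}
$$

Lemma 1 gives (2).

If there is no interaction, $L$ does not depend on $Z$. Then $L=E[q_0L]=1$, and $J=0$. Conversely, (2) gives $J(\tau)\ge E\int_0^\tau h_0w_0\,\ell(L)\,dt$. If $h_0>0$ and $J(\tau)=0$, continuity in $t$ gives $L(\cdot,Z)\equiv1$ almost surely. Differentiating yields $X=d$ almost everywhere. ∎

### A.2 Proof of Theorem 2, part 1

Comparing $\bar a_u$ with the always-treat regime gives

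$$
\lambda(t\mid\bar a_u(t),z)\ge h_1(t,z)-\zeta_1,\qquad \lambda(t\mid\bar a_u(t))\le g_1(t)+\varepsilon_1 .
$$

By (1) and (5), $E[q_0h_1]-g_1\le\varepsilon_1+\zeta_1$. The other term in (6) has the same bound. Lemma 1 and Pinsker's inequality now give

$$
2\Delta(t)^2\le D(t)\le\frac{2(\varepsilon_1+\zeta_1)}{S_0(t)}\int_0^tS_0(s)\,ds .
$$

Exchanging the treatment labels gives the bound on $\Delta$ with $S_1$ in place of $S_0$. ∎

### A.3 Proof of Theorem 3, part 1

Write $\varepsilon=\varepsilon_\infty$. Fix $t$, $\theta\in[0,1]$ and $a\in\{0,1\}$. Divide $[0,t]$ into $N$ equal intervals. Consider the regime that treats during the first fraction $\theta$ of each interval, except that it equals $a$ throughout the last one.

As $N\to\infty$, the integral of any integrable function against this regime tends to $\theta$ times its integral over $[0,t]$. The conditional survival function therefore tends to $w_0^{1-\theta}w_1^\theta$. Each of these regimes has marginal hazard at most $g_a+\varepsilon$ at time $t$. Dominated convergence and Hölder's inequality give

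$$
E[q_0^{1-\theta}q_1^\theta(h_a-g_a)]\le\varepsilon E[q_0^{1-\theta}q_1^\theta]\le\varepsilon.\tag{7}
$$

Let $K=E(\sqrt{q_0}-\sqrt{q_1})^2$. Then $\Delta^2\le K$ by the Cauchy–Schwarz inequality. By (4), $K(0)=0$ and, almost everywhere,

$$
K'=\sum_{a=0}^1E[\sqrt{q_0q_1}\,(h_a-g_a)].
$$

For $\theta\in[1/2,1]$, the weighted arithmetic–geometric mean inequality shows that

$$
R_a:=\Big(1-\frac1{2\theta}\Big)q_a+\frac1{2\theta}\,q_a^{1-\theta}q_{1-a}^\theta-\sqrt{q_0q_1}\ \ge0 .
$$

Substitute for $\sqrt{q_0q_1}$ in $K'$. Using $E[q_a(h_a-g_a)]=0$, inequality (7) and $h_aR_a\ge0$, we obtain

$$
K'\le\varepsilon/\theta+g_0E[R_0]+g_1E[R_1].\tag{8}
$$

At $\theta=1/2$ both $R_a$ vanish, so $K(t)\le2\varepsilon t$. This proves the first claim and settles the case $\varepsilon=0$.

Now let $g_0=g_1=g$ and $\varepsilon>0$. Put $s=\frac12\log L$ and $\kappa=2\theta-1\in[0,1]$. Comparing power series gives $\cosh(\kappa s)-1\le\kappa^2(\cosh s-1)$. Hence

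$$
\begin{aligned}
R_0+R_1&=\frac{2\sqrt{q_0q_1}}{1+\kappa}\big[\kappa(\cosh s-1)+\cosh(\kappa s)-1\big]\\
&\le2\kappa\sqrt{q_0q_1}\,(\cosh s-1)=\kappa(\sqrt{q_0}-\sqrt{q_1})^2 .
\end{aligned}
$$

So (8) gives $K'\le\varepsilon/\theta+(2\theta-1)gK$. Minimizing over $\theta$ gives $(K/\varepsilon)'\le\Psi(gK/\varepsilon)$. Since $\Psi$ is Lipschitz and $g$ is bounded, Grönwall's inequality yields $K\le\varepsilon v_\infty$. ∎

## Appendix B Constructing the extremal models

Let $g_a=\lambda_0e^{\beta a}$, $g=\min(g_0,g_1)$ and $S(t)=\exp(-\int_0^tg)$. Adding a term free of $z$ to the conditional hazard leaves all survivor distributions unchanged and adds the same term to (1). It therefore suffices to construct models in which both constant regimes have marginal hazard $g$. We then add $g_{a(t-)}-g\ge0$.

The construction gives each sensitive subject one time window in which one of the two treatments is slightly harmful. An insensitive group accounts for the rest of the mortality, so that sensitive subjects make up nearly all survivors at $\tau$.

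### B.1 A common construction

We use a parameter $\eta\downarrow0$, an integer $N$, a continuous function $0<\gamma\le g$, and a continuously differentiable function $V$ with $V(0)=0<V(\tau)$ and $V'\ge\gamma V$. In both applications below, $\gamma$ and $V(\tau)$ stay bounded away from zero, and $V$ and $V'$ stay bounded, as $\eta\downarrow0$.

Put $p(t)=\exp(-\int_t^\tau\gamma)$ and $\omega=V/p$, so that $p\omega'=V'-\gamma V\ge0$. Choose $0=t_0<\dots<t_N=\tau$ with $\omega(t_j)=jV(\tau)/N$, and let $I_j=(t_{j-1},t_j]$.

The function $f(s)=\sqrt{s+\eta}-\sqrt\eta$ satisfies $f^2\le s$, $ff'\le1/2$ and $f'\le1/(2\sqrt\eta)$. Define

$$
x(t)=\frac d{dt}\,\eta f\big(N\{\omega(t)-\omega(t_{j-1})\}\big)\quad(t\in I_j),\qquad y_j(t)=\int_{I_j\cap[0,t]}x(s)\,ds .
$$

Then $y_j(\tau)=y:=\eta f(V(\tau))$ for every $j$, and $x/N=O(\sqrt\eta)$ uniformly. Moreover,

$$
p\,x\,y_j\le\tfrac12N\eta^2(V'-\gamma V)\quad\text{on }I_j.\tag{9}
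$$

The frailty takes each value $(j,i)\in\{1,\dots,N\}\times\{0,1\}$ with probability $p(0)/(2N)$. The hazard of type $(j,i)$ is

$$
g(t)-\gamma(t)+x(t)\,1\{t\in I_j,\ a(t-)=i\}.
$$

One further type has probability $1-p(0)$. Under either treatment its hazard is $-\mu'/\mu$, where

$$
\mu=S\Big[1-\frac p{2N}\sum_{j=1}^N(1+e^{-y_j})\Big]
$$

and derivatives are taken from the left. We have $\mu(0)=1-p(0)$ and $\mu(\tau)=S(\tau)(1-e^{-y})/2>0$. Also $-\mu'\ge S\{\gamma-x/(2N)\}\ge S\gamma/2$ for small $\eta$. So $\mu$ is positive and decreasing, and this hazard is at least $\gamma/2$. For each $\eta$ all hazards are bounded.

For a regime $\bar a$, let $u_{ji}(t)=\int_{I_j\cap[0,t]}x(s)1\{a(s)=i\}\,ds$, so that $u_{j0}+u_{j1}=y_j$. The surviving mass of type $(j,i)$ is $Sp\,e^{-u_{ji}}/(2N)$. Adding $\mu$, the marginal survival function is $S(1-\chi)$, where

$$
\chi=\frac p{2N}\sum_{j=1}^N(1-e^{-u_{j0}})(1-e^{-u_{j1}})=O(\eta^2).
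$$

The marginal hazard is therefore $g+r$, with $r=\chi'/(1-\chi)$. For $t\in I_j$ and $a(t-)=i$, differentiation gives

$$
0\le\chi'=\gamma\chi+\frac{p\,x}{2N}e^{-u_{ji}}(1-e^{-u_{j,1-i}})
\le\frac p{2N}\Big[\gamma\sum_{l=1}^Nu_{l0}u_{l1}+x\,u_{j,1-i}\Big].\tag{10}
$$

Both constant regimes have $\chi=0$, and hence marginal hazard $g$. Among survivors at $\tau$, type $(j,i)$ has probability $e^{-y}/(2N)$ under constant treatment $i$ and $1/(2N)$ under the other. Thus

$$
\Delta(\tau)^2=\tfrac14(1-e^{-y})^2=(1+o(1))\,\eta^2V(\tau)/4.\tag{11}
$$

Since $r\ge0$, the marginal memory over any class of regimes is at most the supremum of $r$ over that class.

### B.2 Proof of Theorem 2, part 2

Take $N=\lceil1/\eta\rceil$ and $\gamma=g-\eta$, and let $V$ solve $V'=1+\gamma V$. Then $V(\tau)\to v(\tau)$.

A regime with at most $k$ switches has $u_{l0}u_{l1}\ne0$ for at most $k$ indices $l$. The first term in the bound (10) is then $O(k\eta^2/N)=o(\eta^2)$. The second is at most $\eta^2/4$ by (9). Together with (11), this gives

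$$
0\le r\le(1+o(1))\,\Delta(\tau)^2/v(\tau)
$$

uniformly over these regimes, which proves the case $\rho=0$.

Over all regimes, (10) gives $r=O(\eta^2)$, while every conditional hazard is at least $\eta$. For small $\eta$ we may therefore subtract $\rho\,r(t,\bar a(t))$ from every conditional hazard. This term is free of $z$ and vanishes on constant regimes, so $g_a$ and $\Delta$ are unchanged. With suprema over regimes having at most $k$ switches, the new model has $\zeta_k\le\rho\sup r$ and $\varepsilon_k\le(1-\rho)\sup r$. ∎

### B.3 Proof of Theorem 3, part 2

Take $N=1$, $V=v_\infty$ and $\gamma=\min(g,2/V)$. Then $\gamma V\le2$ and $V'=\Psi(\gamma V)\ge\gamma V$.

For any regime and time, write $u_{1,1-i}=\theta y_1$ with $\theta\in[0,1]$. Since $py_1^2\le\eta^2V$, inequalities (9) and (10) give

$$
\chi'\le\frac p2\big[\gamma\theta(1-\theta)y_1^2+\theta xy_1\big]
\le\frac{\eta^2}4\,\theta\big[V'-(2\theta-1)\gamma V\big]\le\frac{\eta^2}4 .
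$$

For $\theta\ge1/2$, the last inequality is the definition of $\Psi$. It extends to smaller $\theta$ because $\gamma V\le2$ makes $1/\theta+(2\theta-1)\gamma V$ non-increasing on $(0,1/2]$. Hence $\varepsilon_\infty\le(1+o(1))\eta^2/4$, and (11) completes the proof. ∎

## Appendix C Proof of Theorem 4

Put $\nu=\min(n^{1/2},m^{1/3})=s_{n,m}^{-2}\ge1$. In both parts we divide follow-up into $N$ blocks $I_j=(t_{j-1},t_j]$ of equal length $b=\tau/N$.

### C.1 The lower bound

We use the two-point method (Tsybakov, 2009, Chapter 2). The null model has constant hazard $g=M/3$. In the alternative, $Z=(\xi_1,\dots,\xi_N)$ consists of independent uniform signs, and

$$
h_a(t,Z)=g\big[1+(2a-1)\xi_j+\tanh\{g(t-t_{j-1})\}\big],\qquad t\in I_j .
$$

This model belongs to $\mathcal H_M$ and has $\sigma=2gb\sqrt N=2g\tau/\sqrt N$.

For a given regime and $t\in I_j$, let $u(t)=\int_{t_{j-1}}^t(2a(s)-1)\,ds$. Among survivors, $\xi_j$ has mean $-\tanh\{gu(t)\}$. The marginal hazard is therefore $g+r$, where

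$$
r=g\big[\tanh\{g(t-t_{j-1})\}-(2a(t-)-1)\tanh\{gu(t)\}\big]\in[0,\,2g^2b].
$$

Furthermore, $r=0$ unless the subject has switched earlier in the current block.

Fix any $(n,m)$-design. Let $P_0$ and $P_1$ be the distributions of the data, including the randomization device, under the two models. Given that device, treatments are functions of past observations. As a function of the frailties, the likelihood of the observed past thus factorizes over subjects. Under $P_1$, the observed intensity of a subject at risk is consequently $g+r$, evaluated along that subject's realized treatment history.

The counting process likelihood formula (Andersen et al., 1993, Section II.7) now gives

$$
\operatorname{KL}(P_0\|P_1)=E_0\sum_{i=1}^n\int_0^{T_i\wedge\tau}\{r_i-g\log(1+r_i/g)\}\,dt
\le E_0\sum_{i=1}^n\int_0^{T_i\wedge\tau}\frac{r_i^2}{2g}\,dt .
$$

Each switch makes $r_i$ non-zero for a time of at most $b$. The expected total time at risk with $r_i\ne0$ is thus at most $\min(n\tau,mb)$, and

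$$
\operatorname{KL}(P_0\|P_1)\le2(g\tau)^3\min\big(n/N^2,\ m/N^3\big).\tag{12}
$$

Take $N=\lceil C_0\nu\rceil$ with $C_0=\max\{1,(g\tau)^{3/2}/\alpha\}$. Then (12) is at most $2\alpha^2$. By Pinsker's inequality, the two error probabilities of any test add up to at least $1-\alpha$. Since $N\le2C_0\nu$, the alternative has $\sigma\ge g\tau\sqrt{2/C_0}\;s_{n,m}$. ∎

For the numerical statement in Section 4, take $g\tau=1/2$ and $N=25$. By the data processing inequality, level 0.05 and power 0.8 require

$$
\operatorname{KL}(P_0\|P_1)\ge0.05\log(0.05/0.8)+0.95\log(0.95/0.2)>1.34 .
$$

Then (12) forces $n>3{,}300$ and $m>83{,}000$.

### C.2 The upper bound

Rescale time so that $\tau=1$. The constants $c_1,c_2>0$ and those in $O(\cdot)$ depend only on $M$.

**The design.** Let $N=\lceil\nu\rceil$ and $\pi=\min\{1/4,\ m/(2nN)\}$, so that $n\pi\ge\nu^2/4$. Assign each subject to an arm $G\in\{0,1\}$ by a fair coin. Independently in each block $j$, give treatment $A_j=1-G$ with probability $\pi$, and $A_j=G$ otherwise. This is a form of micro-randomization (Klasnja et al., 2015). The expected number of switches is at most $2nN\pi\le m$.

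For a subject who dies in block $j$, let $W$ be $2A_j-1$ divided by the probability, given $G$, of the treatment received in that block. For a survivor let $W=0$. The risk of death in any block is at most $Mb$, so $E|W|\le2M$ and $EW^2\le2M/\pi$. Define

$$
F_{aj}=E[W\,1\{G=a,\ T\in I_j\}],\qquad Q_{aj}=P(G=a,\ T>t_{j-1}),
$$

$$
U_j=\sum_{l\le j}\Big(F_{0l}-\frac{Q_{0l}}{Q_{1l}}F_{1l}\Big).
$$

**The signal.** Introduce an auxiliary conditionally Markov model with hazards $\tilde h_a=(1-\pi)h_a+\pi h_{1-a}$, and mark its quantities with tildes. Then $\tilde X=(1-2\pi)X$.

Given $Z$, $G=a$ and survival to $t_{j-1}$, the probability of surviving block $j$ is $\exp(-\int_{I_j}\tilde h_a)+O(b^2)$. Multiplying over blocks gives

$$
P(T>t_{j-1}\mid G=a,Z)=\tilde w_a(s,Z)+O(b),\qquad s\in I_j .
$$

Under the same conditioning, the mean of $W\,1\{T\in I_j\}$ is

$$
e^{-\int_{I_j}h_0}-e^{-\int_{I_j}h_1}=\int_{I_j}X\,ds+O(b^2).
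$$

All survival probabilities are at least $e^{-M}$, so

$$
F_{aj}=\frac12\int_{I_j}E[\tilde w_aX]\,ds+O(b^2),\qquad
\frac{Q_{0j}}{Q_{1j}}=\frac{\tilde S_0(s)}{\tilde S_1(s)}+O(b)\quad(s\in I_j).
$$

Summing over blocks yields

$$
U_j=\frac12\int_0^{t_j}\tilde S_0\,E[(\tilde q_0-\tilde q_1)X]\,ds+O(b)=\frac{\tilde J(t_j)}{2(1-2\pi)}+O(b).
$$

If $\sigma=0$, then $\tilde J=0$ and $\max_j|U_j|=O(1/\nu)$. In general $\tilde w_0\ge e^{-M}$ and $|\log\tilde L|\le2M$, so Theorem 1 gives

$$
\tilde J(t)\ge E[\tilde w_0\,\ell(\tilde L)]\ge c_1E(\log\tilde L)^2\ge c_1(1-2\pi)^2\operatorname{Var}\Big(\int_0^tX\,ds\Big).
$$

The last variance is $2M^2$-Lipschitz in $t$, and $1-2\pi\ge1/2$. Therefore

$$
\max_jU_j\ge c_2\sigma^2-O(1/\nu).\tag{13}
$$

**The noise.** Define $\hat U_j$ by replacing $F_{aj}$ and $Q_{aj}$ with sample means, truncating $\hat Q_{1j}$ from below at $e^{-M}/2$. For independent, identically distributed pairs $(Y_i,T_i)$,

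$$
E\max_j\Big|\frac1n\sum_{i=1}^nY_i1\{T_i\le t_j\}-E[Y\,1\{T\le t_j\}]\Big|\le4\sqrt{EY^2/n}.\tag{14}
$$

To see this, symmetrize with random signs at the cost of a factor of two (van der Vaart and Wellner, 1996, Lemma 2.3.1). Then condition on the sample, order it by $T_i$, and apply Doob's $L^2$ inequality. The same bound holds with $1\{T_i>t_j\}$.

First replace only the $F_{aj}$ by their estimates. The error is covered by (14), with $Y=W$ in arm 0 and $Y=-WQ_{0l}/Q_{1l}$ for a death in block $l$ of arm 1. Its maximum over $j$ has expectation $O((n\pi)^{-1/2})=O(1/\nu)$.

Estimating the ratios adds an error of at most

$$
\max_l\Big|\frac{\hat Q_{0l}}{\hat Q_{1l}}-\frac{Q_{0l}}{Q_{1l}}\Big|\cdot\frac1n\sum_{i=1}^n|W_i| .
$$

The first factor has expectation $O(n^{-1/2})$, by (14) and $Q_{1l}\ge e^{-M}/2$. The second has expectation at most $2M$. Applying Markov's inequality to the first error and to each of these factors shows that, uniformly over $\mathcal H_M$,

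$$
P\big(\max_j|\hat U_j-U_j|>C_1/\nu\big)\le\alpha/2
$$

for some $C_1=C_1(\alpha,M)$.

**The test.** Reject when $\max_j\hat U_j>C_2/\nu$. For large enough $C_2=C_2(\alpha,M)$, the type I error is at most $\alpha/2$. By (13), the type II error is at most $\alpha/2$ whenever $\sigma^2\ge C^2/\nu$ for a large enough $C=C(\alpha,M)$. This is the condition $\sigma\ge Cs_{n,m}$. ∎
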